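\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\underline{p}}
\newcommand{\ua}{\underline{a}}
\newcommand{\Fl}{\mathbb{F}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\saw}{\operatorname{saw}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Steering Round-off Errors: Arbitrary Outputs from a\\
Wave Equation Program on Fine Grids near the CFL Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A worst-case analysis treats rounding errors as free parameters. On a machine,
they are fixed by the input. We ask what the actual errors can do in the
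C~program for the 1D wave equation that was formally verified by Boldo,
Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis. Take any continuous
function of space and time, over a bounded time interval, that vanishes at both
ends of the string. We prove that a rough but uniformly small perturbation of
its initial values makes the program return this function to any given
accuracy. On the same input, exact arithmetic still returns the solution of the
wave equation to that accuracy. One input can even produce the same wrong answer
in any given number of consecutive precisions. The result is asymptotic: it
assumes rounding to nearest with an unbounded exponent range, a small unit
round-off~$u$, a large constant ratio $u/\Delta x^2$, and a suitable Courant
number $1-O(u)$. The scale $\Delta x\approx\sqrt u$ is optimal.

\medskip\noindent
\textbf{Keywords:} Acoustic wave equation, Floating-point arithmetic, Rounding
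error analysis, Convergence of numerical scheme
\end{abstract}

\section{Introduction}

Refining the grid of a simulation reduces the method error, but it also
increases the number of rounded operations. The usual way to control their
effect is to bound each local error and then to propagate the bounds through the
scheme. This confines the output to a neighborhood of the right answer. It says
nothing about which points of that neighborhood the program can reach.

The second-order centered scheme for the wave equation is a good place to study
this question, because one implementation has been analyzed down to its last
operation. Building on~\cite{Bol09}, Boldo, Cl\'ement, Filli\^atre, Mayero,
Melquiond, and Weis~\cite{JAR,Trust} verified a C~program for this scheme. Its
round-off error after $k$ steps is at most $78\cdot2^{-53}(k+1)(k+2)$, and their
specification allows Courant numbers up to $1-2^{-50}$. For a unit round-off~$u$
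and a fixed final time, the bound is of order $u/\Delta t^2$.

One may suspect that this term is an artifact of the analysis. A run on $N$
points commits about $N^2$ rounding errors, all determined by $N$ input values,
and one expects most of them to cancel. We therefore ask the following
question. \emph{As the grid and the precision are refined together, which
functions are limits of the outputs of the program?}

We show that, when $u/\Delta t^2$ is allowed to be large, every continuous
function satisfying the boundary conditions is such a limit
(Theorem~\ref{th:main}). For instance, a string that is almost flat and at rest
can be made to perform any prescribed motion, although in exact arithmetic it
stays almost flat. For a generic continuous initial shape, no perturbation is
even needed: every motion starting from that shape is obtained along some
sequence of grids and precisions (Corollary~\ref{co:generic}). These results use
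rough data, a sufficiently high precision with unbounded exponents, and a
Courant number smaller than~$1$ by a large constant multiple of~$u$. For
\textsf{binary64} itself, we give an explicit input on which a string at rest
falls with constant acceleration.

The mechanism is simple. For such Courant numbers, most grid points involve a
single significant rounding, and the bits it discards are a copy of some leading
bits of the second difference of the solution. These leading bits are
transported along the characteristics, so the input controls their statistics.
The mean rounding error then acts as a force. The work lies in making this force
arbitrary, and in controlling its feedback on the bits that produce it.

Earlier analyses of this program give upper bounds, and so does Mezzarobba's
refinement by generating series~\cite{Mez}. Croci and Giles~\cite{CG} showed
that rounding to nearest is biased for the heat equation, where it leads to
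stagnation. It is also known that rounding turns linear computations into
powerful nonlinear ones. Lefaucheux, Ouaknine, Purser, and Sharifi~\cite{LOPS}
simulate counter machines with rounded linear systems, and Hwang, Lee, Park,
Park, and Saad~\cite{HLPPS} obtain universal approximation from floating-point
networks that would be affine in exact arithmetic. In these two works, the
matrices are designed for the task. Here the stencil is fixed, and the target is
encoded in a small perturbation of the input. We know of no earlier result of
this kind for a PDE solver.

Two ideas are borrowed. Computing a mean rounding error from a characteristic
function, and smoothing a threshold with an auxiliary signal, are classical in
quantization theory~\cite{WK}. Producing a force from fast oscillations through
a nonlinearity is the principle of Shnirelman's construction of wild solutions
of the Euler equations~\cite{Shn}.

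Section~\ref{sec:scheme} describes the program and states the results.
Section~\ref{sec:round} analyzes its round-off errors.
Section~\ref{sec:data} builds the initial data, and Section~\ref{sec:proof}
proves that they produce the target. Section~\ref{sec:disc} discusses the scope
of the results. The explicit example is checked in Appendix~\ref{sec:app}.

\section{Numerical Scheme and Program}
\label{sec:scheme}

\subsection{Continuous Equation}

We take the domain $[0,1]$, the propagation velocity~$1$, and a final time
$T>0$. We write $\Box=\partial_t^2-\partial_x^2$. Functions that vanish at $x=0$
and $x=1$ are always extended to odd $2$-periodic functions of~$x$. For a
continuous initial shape~$p_0$ and a zero initial velocity, the solution of
$\Box p=0$ with homogeneous Dirichlet conditions is
\begin{equation}\label{eq:p}
  p(x,t)=\tfrac12\bigl(p_0(x+t)+p_0(x-t)\bigr).
\end{equation}

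\subsection{Discrete Equations}

Let $N$ be a power of two, and let $1-\xi$ be the Courant number, with
$0<\xi<1$. We set $\Delta x=1/N$, $\Delta t=(1-\xi)/N$, $x_j=j\Delta x$, and
$t^k=k\Delta t$. Grid functions vanish at $j=0$ and $j=N$, and are extended to
odd $2N$-periodic sequences in~$j$. Given an initial vector $(p_j^0)$, the
\emph{exact scheme} is
\begin{equation}\label{eq:scheme}
  p_j^{k+1}-2p_j^k+p_j^{k-1}=a\,(p_{j+1}^k-2p_j^k+p_{j-1}^k),
  \qquad a=(1-\xi)^2,\quad k\ge0.
\end{equation}
The convention $p^{-1}=p^1$ encodes the zero initial velocity.

\subsection{C Program}

For a power of two $u\le2^{-5}$, let $\Fl_u$ be the set of numbers $m2^e$ with
$m,e\in\mathbb Z$ and $|m|\le1/u$. Apart from its exponent range,
\textsf{binary64} is $\Fl_{2^{-53}}$. Each operation is followed by $\fl$, the
rounding to nearest in~$\Fl_u$ with ties to even. For $q\ne0$, let $\ufp(q)$ be
the largest power of two not exceeding~$|q|$.

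The inputs $\Delta t$ and $p_j^0$ belong to~$\Fl_u$. The program
of~\cite{Trust} first computes $\ua=\fl(a)$. It then updates the interior points
as follows.
\begin{verbatim}
  /* first step */
  dp = p[j+1][0] - 2.*p[j][0] + p[j-1][0];
  p[j][1] = p[j][0] + 0.5*a*dp;
  /* steps k >= 1 */
  dp = p[j+1][k] - 2.*p[j][k] + p[j-1][k];
  p[j][k+1] = 2.*p[j][k] - p[j][k-1] + a*dp;
\end{verbatim}
The computed values are denoted by $\up_j^k$. We set $b=1-\ua$. If $\xi$ is a
power of two with $u\le\xi$ and $\xi^2<u/2$, then $b=2\xi$.

\subsection{Attainable Outputs}

A \emph{target} is a continuous function $\Phi$ on $[0,1]\times[0,T]$ that
vanishes for $x=0$ and $x=1$.

\begin{theorem}\label{th:main}
Let $\Phi$ be a target, and let $p$ be given by Equation~\eqref{eq:p} with
$p_0=\Phi(\cdot,0)$. Let $\eps>0$, and let $L\ge0$ be an integer. There exists
$\Lambda_0$ such that the following holds for every power of two
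$\Lambda\ge\Lambda_0$ and every power of two $N\ge N_0(\Lambda)$. Set
\begin{equation}\label{eq:param}
  u_0=\frac{\Lambda}{N^2},\qquad \xi=\Lambda^2u_0 .
\end{equation}
There is an initial vector, with nonzero interior entries in $\Fl_{u_0}$, such
that at all grid points with $t^k\le T$:
\begin{itemize}
\item[(a)] the exact scheme satisfies $|p_j^k-p(x_j,t^k)|\le\eps$;
\item[(b)] for each $u\in\{u_0,u_0/2,\dots,u_0/2^L\}$, the program run in
  $\Fl_u$ satisfies $|\up_j^k-\Phi(x_j,t^k)|\le\eps$.
\end{itemize}
\end{theorem}

In the next statement, the initial shape does not depend on the grid. Let $X$ be
the space of continuous functions on $[0,1]$ that vanish at both ends, with the
uniform norm. The input associated with $p_0\in X$ is $p_j^0=\fl(p_0(x_j))$.

\begin{corollary}\label{co:generic}
There is a dense $G_\delta$ set of functions $p_0\in X$ with the following
property. For every target $\Phi$ such that $\Phi(\cdot,0)=p_0$, there is a
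sequence of parameters $(u,N,\xi)$, with $u\to0$, $N\to\infty$, and $\xi\to0^+$,
along which the exact scheme converges uniformly to~$p$ and the output of the
program converges uniformly to~$\Phi$.
\end{corollary}

\section{Round-off Errors of the Program}
\label{sec:round}

\subsection{Local Errors}

Let $w_j^k=\up_{j+1}^k-2\up_j^k+\up_{j-1}^k$ be the exact second difference of
the computed values. With $\up^{-1}=\up^1$, we define the local error
$\delta_j^k$ for $k\ge0$ by
\begin{equation}\label{eq:delta}
  \up_j^{k+1}-2\up_j^k+\up_j^{k-1}=(1-b)\,w_j^k+\delta_j^k .
\end{equation}
The \emph{operands} at $(j,k)$ are the array entries read when computing
$\up_j^{k+1}$.

\begin{lemma}\label{lm:local}
(i) If the operands at $(j,k)$ have modulus at most $\bar m$, then
$|\delta_j^k|\le24u\bar m$.

(ii) Let $k\ge1$. Assume that the operands are within $r$ of a real number~$q$,
and that $[q-8r,q+8r]$ contains neither $0$ nor any number $\pm2^e$. Let
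$h=2u\ufp(q)$. Then
\[
  \delta_j^k=bw_j^k-hn,
\]
where $n$ is an integer nearest to $(bw_j^k-\eta)/h$ for some $|\eta|\le4ur$.
\end{lemma}

\begin{proof}
(i) For $k\ge1$, five operations may be inexact. Up to a factor $(1+u)^3$, their
results are bounded by $3\bar m$, $4\bar m$, $4\bar m$, $3\bar m$,
and~$7\bar m$. Moreover $21(1+u)^3\le24$. For $k=0$, the quantity $\delta_j^0$
is twice the error on $\up_j^1$, and the same count gives $17(1+u)^3u\bar m$.

(ii) In $[q-8r,q+8r]$, the function $\fl$ rounds to a nearest multiple of~$h$.
All multiples of $h$ of modulus at most $2\ufp(q)$ belong to $\Fl_u$. This
applies to $\up_{j+1}^k-2\up_j^k$ and to $2\up_j^k-\up_j^{k-1}$, which are
within $3r$ of $-q$ and~$q$. It also applies to $w=w_j^k$, since $|w|\le4r$.
These three quantities are thus computed exactly. Next,
$\fl(\ua w)=w-bw+\eta$ with $|\eta|\le4ur$. The last addition rounds the number
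\[
  (2\up_j^k-\up_j^{k-1}+w)-(bw-\eta),
\]
which is within $8r$ of~$q$. The first parenthesis is a multiple of~$h$, and the
claim follows.
\end{proof}

\subsection{Bound on the Global Error}

For comparison with Theorem~\ref{th:main}, we restate the bound of~\cite{Trust}
in an arbitrary precision. It relies on Lemmas~5.1 and~5.2 of that paper: for
$0<a<1$, the solution of the recurrence~\eqref{eq:scheme} on $\mathbb Z$ that is
zero at time~$0$ and a unit impulse at time~$1$ is nonnegative, and has sum $k$
at time~$k$.

\begin{lemma}\label{lm:global}
If all computed values have modulus at most $\bar m$, then
$|\up_j^k-p_j^k|\le14\,u\,\bar m\,k^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:local}(i) and $|\ua-a|\le u$, the computed values satisfy
Equation~\eqref{eq:scheme} with a residual of at most $28u\bar m$. Convolution
with the fundamental solution multiplies this bound by at most
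$k/2+\sum_{l=1}^{k-1}l=k^2/2$.
\end{proof}

Suppose that the program and the exact scheme converge uniformly to $\Phi$
and~$p$, along a sequence of runs with $u/\Delta t^2\le\Lambda$. Then
$|\Phi-p|\le14\Lambda t^2\max|\Phi|$. In particular, $\Phi=p$ when
$u/\Delta t^2\to0$. Moreover, the target $t\sin\pi x$ is not a limit of runs
with $u/\Delta t^2$ bounded. So the scale $u_0\approx N^{-2}$ of
Theorem~\ref{th:main} cannot be lowered, and $\Lambda_0$ cannot be an absolute
constant.

\subsection{A Falling String}

A ripple of period three already produces a constant force. The following
statement is proved in Appendix~\ref{sec:app}, and is not used in the proof of
the theorem.

\begin{proposition}\label{pr:fall}
Let $\xi$ be a power of two with $2^7u\le\xi$ and $\xi^2<u/2$, and let
$m=5/(32\xi)$. Assume that, for $j_1\le j\le j_2$, the value $p_j^0$ is
$\frac34+2mu$ when $3\mid j$, and $\frac34$ otherwise. If $k\le m/10$,
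$uk^2\le\frac12$, and $j_1+k\le j\le j_2-k$, then
\[
  \Bigl|p_j^k-\frac34\Bigr|\le2mu
  \qquad\text{and}\qquad
  \Bigl|\up_j^k-\Bigl(\frac34-\frac{uk^2}{6}\Bigr)\Bigr|\le3mu .
\]
\end{proposition}

In \textsf{binary64}, take $\xi=2^{-32}$. The ripple has height
$5\cdot2^{-25}\approx1.5\cdot10^{-7}$. In $2^{26}$ steps, the middle of a wide
enough plateau falls from $3/4$ to~$2/3$, up to $3\cdot10^{-7}$.

One may also fix any power of two $\Lambda>0$, set $u=\Lambda/N^2$, and take
$\xi$ of order $N^{-3/2}$. As $N\to\infty$, the ripple vanishes and the
round-off error tends to $-\Lambda t^2/6$ for small~$t$. Thus a small value of
$u/\Delta t^2$ does not suffice for convergence to~$p$.

\section{Construction of the Initial Data}
\label{sec:data}

We first simplify the target. Multiplying the input by a power of two multiplies
all computed values by the same factor. By Equation~\eqref{eq:p}, the map
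$p_0\mapsto p$ is $1$-Lipschitz for the uniform norms. We may also extend $\Phi$
to an integer final time, reflect it evenly in time, and apply Fej\'er's
theorem. It is therefore enough to prove Theorem~\ref{th:main} when $T$ is an
integer, $\eps\le\frac14$, and $\Phi$ is a finite sum
\[
  \Phi(x,t)=\sum c_{mn}\sin(\pi mx)\cos(\pi nt/T),\qquad|\Phi|\le\tfrac14 .
\]
The force to be produced is $F=\Box\Phi$. It is odd in $x$ and even in~$t$. We
set $\nu=\pi/(2T)$, and we fix a power of two $M\ge1$ such that
\begin{equation}\label{eq:M}
  M\ge2^{L+6}\,T^2\eps^{-2}\max|F| .
\end{equation}
From now on, $\Lambda$ is large. The constants $C$ depend only on $\Phi$, $T$,
$\eps$, $L$, and~$M$. They do not depend on $\Lambda$ or~$N$.

\subsection{Factorization of the Force}

The force will come from the meeting of two signals that travel in opposite
directions. The next lemma provides their common amplitude. Brackets
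$\langle\cdot\rangle$ denote the mean over two angles
$\vartheta_+,\vartheta_-\in\mathbb R/2\pi\mathbb Z$.

\begin{lemma}\label{lm:factor}
There is a trigonometric polynomial $A(s,\vartheta)$, of period $2$ in $s$ and
$2\pi$ in $\vartheta$, with $A(-s,-\vartheta)=\overline{A(s,\vartheta)}$, such
that the functions
\[
  K=-A(t+x,\vartheta_+)\,\overline{A(t-x,\vartheta_-)},\qquad
  W_0=\sin(\vartheta_++\nu t)-\sin(\vartheta_-+\nu t)
\]
satisfy
\[
  \langle K\cos W_0\rangle=\tfrac14F^2-1+iF,\qquad
  \langle K\sin W_0\rangle=0 .
\]
\end{lemma}

\begin{proof}
Let $B(s,t)=1-\frac i2F(s-t,t)$. Since $T$ is an integer, $B$ is a finite sum
$\sum_nB_n(s)e^{-2in\nu t}$. The identity $B(-s,-t)=\overline{B(s,t)}$ gives
$B_n(-s)=\overline{B_n(s)}$. For either sign, the mean of
$e^{2in\vartheta}e^{\pm i\sin\vartheta}$ is the Bessel value $J_{2|n|}(1)$. This
value is positive, as its alternating power series shows. We set
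\[
  A(s,\vartheta)=\sum_n\frac{B_n(s)}{J_{2|n|}(1)}\,e^{2in\vartheta}.
\]
It has the required symmetry, and the mean over $\vartheta$ of
$A(s,\vartheta)e^{\pm i\sin(\vartheta+\nu t)}$ is $B(s,t)$. Since $F$ is odd
in~$x$, we obtain for both signs
\[
  \langle Ke^{\pm iW_0}\rangle=-B(t+x,t)\,\overline{B(t-x,t)}
  =-\bigl(1-\tfrac i2F(x,t)\bigr)^2.\qedhere
\]
\end{proof}

\subsection{Clock, Ripple, and Offset}

The perturbation has three components.

\emph{The clock.} Because of the reflections, two given characteristics meet
many times. The clock makes it possible to tell these meetings apart. Let
$\kappa$ be a multiple of $\pi$ nearest to $4\Lambda^3/\nu$. When $K$ and $W_0$
are viewed as functions of $(x,t)$ alone, they are evaluated at
$\vartheta_\pm=\kappa(t\pm x)$. Then
\begin{equation}\label{eq:clock}
  W_0=2\sin(\kappa x)\cos\bigl((\kappa+\nu)t\bigr),\qquad
  |\Box W_0+8\Lambda^3W_0|\le C .
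\end{equation}
We set $D_0(x)=W_0(x,0)/(8\pi M\Lambda^2)$.

\emph{The ripple.} It prescribes the distribution of the discarded bits. Let
\begin{equation}\label{eq:alpha}
  \alpha(s)=\sqrt{\frac{\pi M}{2\Lambda}}\;A(s,\kappa s),\qquad
  \rho_s(y)=1+2\Re\bigl(\overline{\alpha(s)}\,e^{2\pi iMy}\bigr).
\end{equation}
For large $\Lambda$, we have $|\alpha|\le\frac14$. Hence $\rho_s$ is a positive
probability density on $\mathbb R/\mathbb Z$, and
$\int e^{2\pi iMy}\rho_s(y)\,dy=\alpha(s)$. Let $Q(s,\cdot)$ be the inverse of
the map $y\mapsto\int_0^y\rho_s$ on $[0,1]$.

We write $R''_n=R_{n+1}-2R_n+R_{n-1}$, and we set $R_0=R_1=R_N=0$. For
$n=1,\dots,N-2$ in turn, we choose $R_{n+1}\in(-1,1)$ such that
\[
  R''_n\equiv Q\bigl(n/N,\{n\sqrt2\}\bigr)\pmod1,\qquad
  R_{n+1}\,(R_{n-1}+R_{n-3}+\cdots)\le0 ,
\]
where braces denote the fractional part. By the second condition, the partial
sums of $R$ over each parity class stay in $(-1,1)$. We extend $R$ to an odd
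$2N$-periodic sequence. Then \emph{the sums of $R''_n$ over consecutive indices
of one parity are bounded by an absolute constant.}

\emph{The offset.} It ensures that few operands are close to a power of two. Let
$\ell$ be the power of two in $[\sqrt N,2\sqrt N)$, and let $S$ be the triangle
wave
\[
  S_n=\frac{\eps}{4\pi}\arcsin\sin\frac{2\pi n}{\ell}.
\]
It is odd and $2N$-periodic, and $|S_n|\le\eps/8$.

Finally, let $G_n=S_n+\Lambda^{-2}R_n$. For $0<j<N$, we choose a nonzero
$p_j^0\in\Fl_{u_0}$ such that
\begin{equation}\label{eq:init}
  \bigl|p_j^0-\bigl(\Phi(x_j,0)+(-1)^jD_0(x_j)+2G_j\bigr)\bigr|\le u_0 .
\end{equation}
This is possible because the expression in parentheses has modulus less
than~$1$.

\subsection{Equidistribution}

Let $\mathsf S$ and $\mathsf S'$ be independent random variables, uniform on
$[-\eps/8,\eps/8]$. They only serve to describe limits, since the construction
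is deterministic.

\begin{lemma}\label{lm:equi}
Fix $\Lambda$, a bounded interval~$I$, and $\tau=\pm1$. For every continuous
function $\psi$ on $\mathbb R\times\mathbb R\times\mathbb R/\mathbb Z$,
\[
  \lim_{N\to\infty}\ \frac2N\sum_{n/N\in I,\ (-1)^n=\tau}\psi(n/N,S_n,R''_n)
  =\int_I\int_0^1\mathbb E\,\psi(s,\mathsf S,y)\,\rho_s(y)\,dy\,ds .
\]
\end{lemma}

\begin{proof}
We have $\rho_{s+2}=\rho_s$ and $\rho_{-s}(-y)=\rho_s(y)$, so we may assume that
$I\subset[0,1]$. Split the indices into blocks of $\lfloor N^{1/4}\rfloor$
consecutive terms. On each block, $n/N$ and $S_n$ vary by $o(1)$. The numbers
$n\sqrt2$ of a block form a translate of an initial segment of the sequence
$(2m\sqrt2)_m$. By Weyl's theorem, they become equidistributed modulo~$1$,
uniformly over the blocks. As $Q$ is continuous, we may replace each term by
$\int\psi(n/N,S_n,y)\rho_{n/N}(y)\,dy$. To conclude, note that over one period
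$\ell=o(N)$, the values $S_n$ of one parity class become uniformly distributed
in $[-\eps/8,\eps/8]$.
\end{proof}

\section{Proof of Convergence to the Target}
\label{sec:proof}

We first let $N\to\infty$ with $\Lambda$ fixed, and obtain two coupled equations
for the limit. We then estimate their solution for large~$\Lambda$.

We fix $\gamma\in\{1,\frac12,\dots,2^{-L}\}$ and run the program with
$u=\gamma u_0$. For large~$N$, we have $b=2\xi=2\Lambda^3/N^2$, and $t^k\le T$
implies $k\le NT$. We place the grid point $(j,k)$ at $(x,t)=(j/N,k/N)$, which
differs from $(x_j,t^k)$ by $o(1)$. Its \emph{parity} is $\tau=(-1)^{j+k}$.

A bounded family of grid functions $\phi$ \emph{converges weakly} to $\phi_\tau$
on the points of parity~$\tau$ when the measures with mass $2N^{-2}\phi_j^k$ at
these points converge vaguely to $\phi_\tau\,dx\,dt$. Such limits always exist
along subsequences, and they are bounded functions.

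\subsection{Limit Equations}

\begin{lemma}\label{lm:compact}
Every sequence $N\to\infty$ has a subsequence along which $N^2\delta$ has weak
limits $g_+$ and $g_-$ on the two parity classes, and, uniformly,
\begin{equation}\label{eq:expand}
  \up_j^k=P(x,t)+\tau D(x,t)+G_{k+j}-G_{k-j}+o(1).
\end{equation}
The functions $P$ and $D$ are Lipschitz. They have initial values
$\Phi(\cdot,0)$ and~$D_0$, zero initial velocities, and they satisfy
\begin{equation}\label{eq:PD}
  \Box P=\tfrac12(g_++g_-),\qquad
  \Box D+8\Lambda^3D=-\tfrac12(g_+-g_-).
\end{equation}
The same holds for the exact scheme, with $g_\pm=0$.
\end{lemma}

\begin{proof}
Let $f=\delta-bw$. Equation~\eqref{eq:delta} reads
$\up_j^{k+1}+\up_j^{k-1}-\up_{j+1}^k-\up_{j-1}^k=f_j^k$. Its solution is
\begin{equation}\label{eq:dal}
  \up_j^k=\tfrac12(p_{j+k}^0+p_{j-k}^0)
  +\sideset{}{'}\sum_{l=0}^{k-1}\;
   \sum_{\substack{|m-j|<k-l\\(-1)^{m+l}=-\tau}}f_m^l ,
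\end{equation}
where the prime halves the term $l=0$. By Equation~\eqref{eq:init}, the first
term is
\[
  p(x,t)+\tau D_0(x)\cos\kappa t+G_{k+j}-G_{k-j}+O(u_0).
\]
By Lemma~\ref{lm:local}(i), $|f_m^l|$ is at most $C\Lambda^3N^{-2}$ times the
largest modulus of a value computed up to time~$l$. The discrete Gronwall
inequality then bounds $\up$ and $N^2f$ independently of~$N$. Consequently, the
double sum changes by $O(1/N)$ from $(j,k)$ to $(j\pm1,k+1)$. The
Arzel\`a--Ascoli theorem, applied on each parity class, gives
Equation~\eqref{eq:expand}.

Let $Y_j^k=\Lambda^2w_j^k$. Taking second differences in
Equation~\eqref{eq:expand}, and using $S_{n+1}-S_n=o(1)$, we get
\begin{equation}\label{eq:Y}
  Y_j^k=R''_{k+j}-R''_{k-j}-4\tau\Lambda^2D(x,t)+o(1)
\end{equation}
uniformly. The first two terms tend weakly to zero on each parity class, because
their partial sums are bounded. Thus $N^2f=N^2\delta-2\Lambda Y$ tends weakly to
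$f_\tau=g_\tau+8\tau\Lambda^3D$. The double sum in Equation~\eqref{eq:dal} tends
to half the integral of $f_{-\tau}$ over the backward cone of $(x,t)$. This is
d'Alembert's formula for $\Box(P+\tau D)=f_{-\tau}$ with the stated initial
data, and Equation~\eqref{eq:PD} follows.

The exact scheme satisfies Equation~\eqref{eq:delta} with $b=2\xi$ and
$\delta=\xi^2w$. The same argument applies to it, and $N^2\xi^2\to0$.
\end{proof}

\subsection{Mean Round-off Error}

We now identify $g_\pm$ for the program. For $q\ne0$, we set
\[
  U=\gamma\ufp(q),\qquad
  \sigma(q)=\begin{cases}
    1&\text{if }MU\ge2,\\ -1&\text{if }MU=1,\\ 0&\text{if }MU<1.
  \end{cases}
\]
Let $\chi(y)=\mathbb E\,\sigma(y+\mathsf S-\mathsf S')$. The density of
$\mathsf S-\mathsf S'$ is a tent function of height $4/\eps$, and $\sigma(q)=1$
for $|q|\ge2^{L+1}/M$. Hence
\begin{equation}\label{eq:chi}
  |\chi|\le1,\qquad|\chi'|\le\frac8\eps,\qquad
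  |1-\chi|\le\frac{2^{L+5}}{\eps M}.
\end{equation}

Let $W=8\pi M\Lambda^2D$. Let $T_*\in(0,T]$ be the largest time such that
$|P|+|D|\le\frac12$ for $t\le T_*$.

\begin{lemma}\label{lm:mean}
Almost everywhere for $t\le T_*$, we have
\[
  \bigl|g_\tau-\chi(P)\Im(Ke^{-i\tau W})\bigr|\le C\Lambda r,
  \qquad\text{where } r=|D|+3\Lambda^{-2}\le1 .
\]
\end{lemma}

\begin{proof}
At each grid point, let $q=P(x,t)+S_{k+j}-S_{k-j}$, so that $|q|<1$. For
large~$N$, Equation~\eqref{eq:expand} shows that the operands are within $r$
of~$q$.

On the points of parity~$\tau$, the indices $k+j$ and $k-j$ run independently
through one parity class of integers. Lemma~\ref{lm:equi} and
Equation~\eqref{eq:Y} therefore give the limit distribution of
$(x,t,q,Y\bmod1)$. Given $(x,t)$, the variables $q$ and $Y$ are independent, and
$q$ is distributed as $P+\mathsf S-\mathsf S'$. The density of $Y$ contains only
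the frequencies $0$ and $\pm M$, with
\begin{equation}\label{eq:char}
  \mathbb E\,e^{2\pi iMY}
  =\alpha(t+x)\,\overline{\alpha(t-x)}\,e^{-i\tau W}
  =-\frac{\pi M}{2\Lambda}\,Ke^{-i\tau W}.
\end{equation}
We shall bound $N^2\delta$ from above and from below by functions of
$(x,t,q,Y\bmod1)$. These functions are bounded and almost everywhere continuous,
so their conditional expectations bound~$g_\tau$. The row $k=0$ does not affect
the weak limit.

Call $q$ \emph{good} if $[q-8r,q+8r]$ contains neither $0$ nor any $\pm2^e$, and
\emph{bad} otherwise.

For good~$q$, we apply Lemma~\ref{lm:local}(ii), with $bw=2u_0Y$ and $h=2u_0U$.
It gives $N^2\delta=2\Lambda(Y-Un)$, where $n$ is an integer nearest to
$(Y-\eta')/U$ and $|\eta'|\le2r$. Let $\saw(y)$ be $y$ minus its nearest
integer. Since rounding is monotone,
\[
  2\Lambda U\saw\Bigl(\frac{Y+3r}{U}\Bigr)-6\Lambda r
  \ \le\ N^2\delta\ \le\
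  2\Lambda U\saw\Bigl(\frac{Y-3r}{U}\Bigr)+6\Lambda r .
\]
Both bounds are $1$-periodic in~$Y$, because $1/U$ is an integer. Now
\[
  \saw(y)=\sum_{m\ge1}\frac{(-1)^{m+1}}{\pi m}\sin2\pi my .
\]
As $MU$ is a power of two, the coefficient of $\sin2\pi MY$ in $U\saw(Y/U)$ is
$-\sigma(q)/(\pi M)$. By Equation~\eqref{eq:char}, the expectations of the two
bounds with respect to $Y$ are
\[
  \sigma(q)\Im\bigl(Ke^{-i\tau W}e^{\pm6\pi iMr}\bigr)\mp6\Lambda r .
\]
Both are within $C\Lambda r$ of $\sigma(q)\Im(Ke^{-i\tau W})$.

For bad~$q$, Lemma~\ref{lm:local}(i) gives $N^2|\delta|\le24\Lambda(|q|+r)$. We
also have $|\sigma(q)K|\le C|q|$, since $\sigma(q)=0$ for $|q|<1/M$. The density
of $q$ is at most $4/\eps$, so it remains to check that
\[
  \int_{q\text{ bad},\ |q|<1}(|q|+r)\,dq\le Cr .
\]
The interval $|q|\le16r$ contributes at most $Cr^2$. Every other bad $q$ is
within $8r$ of some $\pm2^e$ with $8r<2^e\le2$. Each of these intervals
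contributes at most $48r\,2^e$, and the sum over $e$ is geometric.
\end{proof}

Note that $\sigma(q)=1$ for all values of $q$ but the smallest ones. The mean
error thus depends very little on the size of the computed values or on the
precision. This is why one input works for several formats.

\subsection{Stability of the Clock}

Equation~\eqref{eq:PD} and Lemma~\ref{lm:mean} give, for $t\le T_*$,
\begin{align}
  \Box P&=\chi(P)\,\Im K\,\cos W+E_1,\label{eq:P}\\
  \Box W+8\Lambda^3W&=8\pi M\Lambda^2\bigl(\chi(P)\,\Re K\,\sin W+E_2\bigr),
  \label{eq:W}
\end{align}
where $|E_1|+|E_2|\le C\Lambda r\le C(1+|W|)/\Lambda$. Equation~\eqref{eq:W}
describes the feedback of the rounding errors on the clock. We need $W$ to
remain close to~$W_0$.

Let $Z=W-W_0$. Its initial value and velocity are zero. We write $\|\cdot\|$ for
the $L^2$ norm over one period in~$x$, and $\nabla=(\partial_t,\partial_x)$. For
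fixed~$\Lambda$, all the wave equations below have bounded right-hand sides, so
the usual energy identities hold.

\begin{lemma}\label{lm:stab}
For $t\le T_*$, we have
\[
  \|Z\|\le C\Lambda^{-1/2},\qquad|D|\le C\Lambda^{-5/4},\qquad
  |P-\Phi|\le\frac\eps4+C\Lambda^{-1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rough bounds.} Equation~\eqref{eq:P} gives
$|\Box P|\le C\Lambda$. Hence $|\nabla P|\le C\Lambda$ by d'Alembert's formula.
Equations~\eqref{eq:clock} and~\eqref{eq:W} give
\[
  \|\Box Z+8\Lambda^3Z\|\le C\Lambda^2+C\Lambda\|Z\|.
\]
Gronwall's inequality for the energy $\|\nabla Z\|^2+8\Lambda^3\|Z\|^2$ then
yields $\|\nabla Z\|\le C\Lambda^2$.

\emph{Step 2: averaging.} Let $\phi(x,t,\vartheta_+,\vartheta_-)$ be smooth,
periodic in $x$ and in the angles, and independent of~$\Lambda$, with
$\langle\phi\rangle=0$. We can write
$\phi=\partial_{\vartheta_+}\phi_++\partial_{\vartheta_-}\phi_-$, with
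$\phi_\pm$ smooth and periodic. Let $H$ be $\chi(P)\cos Z$ or $\chi(P)\sin Z$.
At $\vartheta_\pm=\kappa(t\pm x)$, we have
\[
  \Bigl|\phi H-\frac1{2\kappa}\sum_\pm(\partial_t\pm\partial_x)(\phi_\pm H)
  \Bigr|\le\frac C\kappa\,(1+|\nabla H|).
\]
Here $\kappa\ge\Lambda^3$, and $\|\nabla H\|\le C\Lambda^2$ by Step~1 and
Equation~\eqref{eq:chi}. Therefore $\phi H$ has the form
\begin{equation}\label{eq:osc}
  \partial_tV_0+\partial_xV_1+V_2,\qquad
  |V_0|+|V_1|\le C\Lambda^{-3},\quad\|V_2\|\le C\Lambda^{-1},
\end{equation}
with $V_0$ and $V_1$ Lipschitz. We now expand $\cos(W_0+Z)$ and $\sin(W_0+Z)$,
and apply Lemma~\ref{lm:factor}. Up to terms of the form~\eqref{eq:osc},
\begin{equation}\label{eq:avg}
\begin{aligned}
  \chi(P)\Im K\cos W&\quad\text{equals}\quad\chi(P)\,F\cos Z,\\
  \chi(P)\Re K\sin W&\quad\text{equals}\quad\chi(P)\,(\tfrac14F^2-1)\sin Z.
\end{aligned}
\end{equation}

\emph{Step 3: energy.} Let $\mu=8\pi M\Lambda^2\chi(P)(1-\frac14F^2)$. Then
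$|\mu|\le C\Lambda^2$ and $|\partial_t\mu|\le C\Lambda^3$. By Step~2,
\[
  \Box Z+8\Lambda^3Z+\mu\sin Z
  =8\pi M\Lambda^2(\partial_tV_0+\partial_xV_1)+E_3,\qquad
  \|E_3\|\le C\Lambda(1+\|Z\|).
\]
Let $Z_1$ solve
$\Box Z_1+8\Lambda^3Z_1=8\pi M\Lambda^2(\partial_tV_0+\partial_xV_1)$ with zero
initial data. Let $\Omega=(8\Lambda^3-\partial_x^2)^{1/2}$. Duhamel's formula
and an integration by parts in time give
\[
  \frac{Z_1(t)}{8\pi M\Lambda^2}
  =\int_0^t\Bigl(\cos((t-s)\Omega)\,V_0(s)
     +\frac{\sin((t-s)\Omega)}{\Omega}\,\partial_xV_1(s)\Bigr)ds
   -\frac{\sin(t\Omega)}{\Omega}\,V_0(0).
\]
The operators $\Omega^{-1}$ and $\Omega^{-1}\partial_x$ have norm at most~$1$ on
$L^2$, so $\|Z_1\|\le C/\Lambda$.

Let $Z_2=Z-Z_1$. Since $\|\mu(\sin Z-\sin Z_2)\|\le C\Lambda$, we obtain
\[
  \|\Box Z_2+8\Lambda^3Z_2+\mu\sin Z_2\|\le C\Lambda(1+\|Z_2\|).
\]
For large~$\Lambda$, the energy
\[
  \mathcal E=\int\Bigl(\tfrac12|\nabla Z_2|^2+4\Lambda^3Z_2^2
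  +\mu\,(1-\cos Z_2)\Bigr)dx
\]
is at least $\frac12\|\nabla Z_2\|^2+\Lambda^3\|Z_2\|^2$. It vanishes at $t=0$,
and
\[
  \mathcal E'\le C\Lambda^3\|Z_2\|^2+C\Lambda(1+\|Z_2\|)\|\partial_tZ_2\|
  \le C(\mathcal E+\Lambda^2).
\]
Hence $\mathcal E\le C\Lambda^2$, and $\|Z\|\le C\Lambda^{-1/2}$. As $Z$
vanishes at $x=0$, we also have
$Z^2\le2\|Z\|\,\|\partial_xZ\|\le C\Lambda^{3/2}$. This gives the bound on
$D=(W_0+Z)/(8\pi M\Lambda^2)$.

\emph{Step 4: the mean motion.} The function $P-\Phi$ has zero initial data. By
Equations~\eqref{eq:P} and~\eqref{eq:avg}, up to a term of the
form~\eqref{eq:osc}, $\Box(P-\Phi)$ equals
\[
  (\chi(P)-1)F+\chi(P)(\cos Z-1)F+E_1 .
\]
We take half the integral over a backward cone, whose area is at most~$T^2$. By
Equations~\eqref{eq:M} and~\eqref{eq:chi}, the first term contributes at most
$\eps/4$. The other two have $L^2$ norm at most $C\Lambda^{-1/2}$. By the
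divergence theorem, the term of the form~\eqref{eq:osc} contributes at most
$C/\Lambda$.
\end{proof}

\subsection{Total Error}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We choose $\Lambda_0$ so large that, for $\Lambda\ge\Lambda_0$, all the above
estimates apply, we have $2\Lambda^{-2}\le\eps/4$, and Lemma~\ref{lm:stab} gives
\[
  |P-\Phi|+|D|\le\eps/2\qquad\text{for }t\le T_* .
\]
Then $|P|+|D|\le\frac38$ for $t\le T_*$. By continuity, $T_*=T$.

Suppose that (b) fails for infinitely many~$N$. It then fails infinitely often
for one value of~$\gamma$, and we may extract a subsequence as in
Lemma~\ref{lm:compact}. We have
$|G_{k+j}-G_{k-j}|\le\eps/4+2\Lambda^{-2}$, which is less than $\eps/2$ after
increasing~$\Lambda_0$. Equation~\eqref{eq:expand} then shows that (b) holds for
the large terms of the subsequence, a contradiction.

For the exact scheme, Equation~\eqref{eq:PD} with $g_\pm=0$ gives $P=p$ and
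$D=D_0(x)\cos(t\sqrt{\kappa^2+8\Lambda^3})$. Thus $|D|\le\Lambda^{-2}$, and the
same argument proves~(a).
\end{proof}

\subsection{Generic Initial Shapes}

\begin{proof}[Proof of Corollary~\ref{co:generic}]
Let $(\Psi_m)$ be a dense sequence among the targets that vanish at $t=0$. For
$n\ge1$, consider the functions $p_0\in X$ that admit a run with $N\ge n$ and
$u,\xi\le1/n$, in which the exact scheme is within $1/n$ of~$p$ and the program
is within $1/n$ of $p_0+\Psi_m$. Let $O_{m,n}$ be the interior of this set.

We claim that $O_{m,n}$ is dense. Let $p_0\in X$ and $\eps<1/(3n)$. We apply
Theorem~\ref{th:main} to $p_0+\Psi_m$, with $L=0$ and $N$ large. Let
$\tilde p_0$ be $p_0$ plus the piecewise linear interpolant of the values
$p_j^0-p_0(x_j)$. It is within $\eps$ of~$p_0$, and its interior samples are
nonzero elements of $\Fl_{u_0}$. So every function of $X$ close enough to
$\tilde p_0$ has the same rounded samples, and is within $2\eps$ of~$p_0$. For
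such a function, both errors are at most $3\eps<1/n$. Hence
$\tilde p_0\in O_{m,n}$.

By Baire's theorem, $\bigcap_{m,n}O_{m,n}$ is a dense $G_\delta$ set. Let $p_0$
belong to it, and let $\Phi$ be a target starting from~$p_0$. We choose $m_n$
such that $\Psi_{m_n}\to\Phi-p_0$, and we take the runs provided by
$O_{m_n,n}$.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Consequences for Verification}

There is no conflict with the formal proof of~\cite{Trust}. Its preconditions
limit the number of steps, and they require the grid to resolve the exact
solution. Our data oscillate at the scale of the grid, and
Theorem~\ref{th:main} needs $uk^2$ to be large. The theorem shows what is lost
when both preconditions are dropped. A guarantee that only assumes the input to
be uniformly close to $p_0$ cannot exclude any continuous motion starting
from~$p_0$, even when the method error is known to be small.

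The theorem also limits two common substitutes for a worst-case proof. The first
models the rounding errors as independent centered variables. On our inputs,
their local mean is an essentially arbitrary function of space and time. The
second repeats the computation with more digits and compares the results.
Isolated expressions that defeat this test are well known~\cite{Rump}. Here, any
fixed number of consecutive precisions can agree on any prescribed wrong motion.

\subsection{Future Work}

Our proof needs a Courant number very close to~$1$. For a fixed Courant number,
the discarded bits depend in general on the last bits of the operands, which are
themselves the result of earlier roundings. We do not know whether every target
is attainable in that case. The same question is open for a fixed smooth initial
shape.

The compactness argument gives no value for $N_0$. A quantitative version would
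tell which targets, beyond that of Proposition~\ref{pr:fall}, can be reached in
\textsf{binary64}. It would also be interesting to describe the set of limits
for a fixed value of $u/\Delta t^2$.

\section{Conclusion}

We have studied the actual rounding errors of a verified program for the wave
equation, with rounding to nearest and an unbounded exponent range. The ratio
$u/\Delta t^2$ separates three regimes.
\begin{itemize}
\item \emph{Vanishing ratio}: the program has the same uniform limits as the
  exact scheme, by the bound of~\cite{Trust}.
\item \emph{Constant ratio}: near the CFL limit, a ripple of vanishing height
  can create an error of the order of that bound.
\item \emph{Large ratio}: for a suitable Courant number near~$1$ and a high
  enough precision, a small rough perturbation of the input makes the program
  approximate any continuous function that satisfies the boundary conditions.
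\end{itemize}

\appendix

\section{Closed Form for the Falling String}
\label{sec:app}

We prove Proposition~\ref{pr:fall}. In the range $j_1+k\le j\le j_2-k$, both the
exact and the computed values have the form
\[
  \tfrac34+u\,y^k\quad\text{if }3\nmid j,\qquad
  \tfrac34+u\,(y^k+d^k)\quad\text{if }3\mid j,
\]
with $y^0=0$ and $d^0=2m$. The second differences at these points are $ud^k$
and $-2ud^k$, respectively.

In exact arithmetic, $3y^k+d^k$ is constant, and $d^k=2m\cos k\omega$ with
$2\cos\omega=2-3a$. The first bound follows.

For the program, the hypotheses imply that $m$ is an integer, $b=2\xi$, and
$bm=\frac5{16}$. We claim that the computed values are exactly the following
ones, where $\lfloor\cdot\rceil$ denotes the nearest integer.
\[
\begin{array}{c|c|c|c|c}
  k\bmod3 & y^k & d^k & \lfloor bd^k\rceil & \lfloor2bd^k\rceil\\ \hline
  0 & -k(k-3)/6 & 2m & 1 & 1\\
  1 & m-k(k-1)/6 & -m+k & 0 & -1\\
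  2 & m-k(k-5)/6 & -m-k & 0 & -1
\end{array}
\]
The last two columns follow from the formula for $d^k$, since $bk\le\frac1{32}$.
More precisely, $bd^k$ and $2bd^k$ are at distance at least $\frac1{16}$ from
the half-integers.

Assume that the table holds at times $k-1$ and $k\ge1$. The operands are then
within $r=3mu<2^{-8}$ of $q=\frac34-uk^2/6\in[\frac23,\frac34]$.
Lemma~\ref{lm:local}(ii) applies, with $h=u$ and $|\eta|/h<\frac1{64}$. So
$\eta$ does not affect the rounding, and
\[
  y^{k+1}-2y^k+y^{k-1}=d^k-\lfloor bd^k\rceil,\qquad
  d^{k+1}+d^k+d^{k-1}=\lfloor2bd^k\rceil+\lfloor bd^k\rceil .
\]
Substitution shows that the table satisfies both recurrences.

At the first step, the second differences are also computed exactly, and their
halves are multiples of~$u$. The same argument gives
\[
  y^1=m-\lfloor bm\rceil=m,\qquad y^1+d^1=\lfloor2bm\rceil=1,
\]
in agreement with the table. The claim follows by induction. Finally, the table
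shows that $y^k$ and $y^k+d^k$ are within $3m$ of $-k^2/6$, which is the second
bound. \qed

\end{document}
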